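# The Price of a Partition Tree in Gaussian Process Bandits with Aggregated Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

Algorithms for continuum-armed bandits with aggregated feedback query the cells of a partition tree. We ask how much the choice of tree matters, and how much is lost by using a tree at all. Let the reward function lie in the unit ball of a Matérn-$\nu$ reproducing kernel Hilbert space on $[0,1]^d$, and let each of $N$ queries return its integral over a cell plus Gaussian noise. Up to logarithmic factors, the minimax regret is $N^{-\nu/(2\nu+3d)}$ on the best fixed tree and $N^{-\nu/(2\nu+2d)}$ with unrestricted cells. A single randomised tree attains the unrestricted rate if and only if $\nu\le d$. For $\nu>d$, the best rate on any adaptively built tree is $N^{-(2\nu+d)/(4\nu+8d)}$. Well-shaped cells, and convex cells in the plane, cannot improve the exponent of a fixed tree. We also determine the rates for any number of trees and for noise models ranging from averages to integrals.

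## 1 Introduction

In a continuum-armed bandit problem with aggregated feedback, an agent searches for the maximum of an unknown function but only observes noisy summaries of it over subsets of the arm space, called *cells*. After $N$ observations it recommends a cell. Its *aggregated regret* is the gap between the maximum and the average over that cell.

Zhang, Tsuchida and Ong (2022) introduced this problem and the GPOO algorithm, which builds on optimistic tree search (Munos 2014). They analyse average feedback on a tree with well-shaped cells. In an appendix they also propose *integral* feedback, and leave its analysis open.

Under point feedback, a tree only organises the search. Under aggregated feedback it also determines what can be measured, because two cells of a tree never partially overlap. To our knowledge, the statistical cost of this restriction has not been studied.

We determine this cost in the minimax setting. We formulate the problem in § 2, give an algorithm in § 3, and state matching upper and lower bounds in § 4. Earlier work is discussed in § 6.

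Our **contributions** are (i) the minimax regret, up to logarithmic factors, for any number of fixed or adaptively built trees, (ii) an algorithm that beats every fixed tree by a polynomial factor under integral feedback, (iii) the threshold $\nu=d$ above which no single tree is optimal, and (iv) lower bounds showing that the usual cell shapes rule out the improvement.

## 2 Formulation and Preliminaries

### 2.1 Motivation

**Noise and cell size.** A detector with fixed read-out noise measures total flux with an error that does not depend on the aperture. If noise instead accumulates across the cell, its variance is proportional to the volume. If an average is observed with a fixed error, the variance of the total is proportional to the squared volume. We cover these cases with one parameter.

**Several trees.** A census may report totals over several hierarchies, such as administrative and postal regions. Allowing $L$ trees interpolates between one hierarchy and no restriction.

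### 2.2 Problem setting

Let $\mathcal X=[0,1]^d$ with $d\ge1$. A cell is a measurable set $A\subset\mathcal X$ of volume $|A|>0$. Fix $\sigma>0$ and $\theta\in[-1,1]$. In round $t$ the agent selects a cell $A_t$, using past rewards and its own randomness, and observes
$$
r_t=\int_{A_t}f(x)\,dx+\sigma|A_t|^{(1-\theta)/2}\eta_t,\qquad \eta_t\overset{\text{i.i.d.}}{\sim}\mathcal N(0,1).
$$
The case $\theta=1$ is the integral feedback of Zhang, Tsuchida and Ong. The case $\theta=-1$ is average feedback, with the average taken over the whole cell.

**Definition 1 (Aggregated regret).** If the cell $\hat A$ is recommended after $N$ rounds, then
$$
R_N=\max_{\mathcal X}f-\frac1{|\hat A|}\int_{\hat A}f .
$$

Any cell may be recommended. In lower bounds we draw $\hat x$ uniformly from $\hat A$, so that $\mathbb ER_N=\mathbb E[\max f-f(\hat x)]$. The *transcript* consists of the agent's randomness, its queries, the rewards and $\hat x$.

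A family of cells is *laminar* if any two members are nested or disjoint. The cells of any partition tree are laminar.

**Definition 2 (Fixed and adaptive trees).** An agent uses $L$ *adaptive trees* if, in every run, its queries can be divided into $L$ laminar families. It uses $L$ *fixed trees* if its queries always come from the same $L$ laminar families.

Fixed trees may be infinite and may depend on $N$ and the problem parameters. The agent may still choose among their nodes adaptively and at random. Using $L=N$ adaptive trees is no restriction.

### 2.3 Gaussian processes

GPOO is analysed for a function drawn from a Gaussian process. We use the standard frequentist counterpart (Srinivas et al. 2010), in which $f$ has bounded norm in the reproducing kernel Hilbert space. For the Matérn kernel with smoothness $\nu>0$, this is the Sobolev space $H^s$ with an equivalent norm, where
$$
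s=\nu+d/2 .
$$

**Assumption 1.** The function $f$ belongs to $\mathcal F$, the set of restrictions to $\mathcal X$ of functions in the unit ball of $H^s(\mathbb R^d)$.

Functions in $\mathcal F$ are uniformly bounded and uniformly Hölder continuous. We write $\mathcal R^{\rm fix}(N,L)$ and $\mathcal R^{\rm ada}(N,L)$ for the infimum of $\sup_{f\in\mathcal F}\mathbb ER_N$ over the two kinds of agent.

Unless stated otherwise, constants in $\lesssim$ and $\asymp$ depend only on $d,\nu,\theta,\sigma$. The symbols $\tilde O$ and $\approx$ also hide powers of $\log N$. Throughout, $N$ is sufficiently large.

We use the following standard multiwavelet decomposition (Alpert 1993).

**Proposition 1.** The space $L^2(\mathcal X)$ is an orthogonal sum of *layers*, with $O(1)$ layers at each level $j\ge0$. A layer at level $j$ is spanned by $m=2^{jd}$ functions $w_1,\dots,w_m$ with $|w_i|\le1$, one supported on each dyadic cube of side $2^{-j}$. The projection of $f$ onto the layer is
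$$
\kappa\sum_i c_iw_i,\qquad c_i=m\int fw_i,
$$
where $\kappa\asymp1$ depends only on the layer. For $f\in\mathcal F$ we have $\|c\|_2^2\lesssim m^{-2\nu/d}$. For $J\ge1$, the sum of the projections at levels below $J$ is within $O(2^{-J\nu})$ of $f$ in $L^\infty$.

## 3 Algorithm: SCO

Scrambled Cell Optimisation (SCO) estimates the coefficients of each layer to accuracy $\varepsilon$. Only a few coefficients in a fine layer can exceed $\varepsilon$. SCO locates them by testing groups of coefficients with random signs, and encodes the signs in the shapes of the cells.

Fix $\varepsilon\in[N^{-\nu/d},1)$. Let $J$ be the smallest integer with $2^{-J\nu}\le\varepsilon$. Every layer below level $J$ then has $m\le\varepsilon^{-d/\nu}\le N$. Put $\ell=\lceil 100\log N\rceil$.

### 3.1 Measuring signed sums with disjoint cells

A *sweep* takes a layer, $n$ disjoint groups $G\subset\{1,\dots,m\}$ of a common size $g$, and signs $\zeta_i\in\{\pm1\}$. For every group it estimates
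$$
S_G=\sum_{i\in G}\zeta_ic_i .
$$
SCO makes at most $Jd\ell+1$ sweeps per layer. Let $M=O(\log^3N)$ be an integer exceeding the resulting bound on the total number of sweeps.

**Combs.** Divide $\mathcal X$ into equal dyadic *micro-cubes* of side at most $2^{-J}$, so small that every $f\in\mathcal F$ varies by at most $\varepsilon/(16N)$ on each. Cut each micro-cube into $M$ equal slabs. The $k$th *comb* is the union of the $k$th slabs. Every sweep is assigned its own comb in advance.

**Batches.** If $\theta>0$, let $B$ be the largest power of two not exceeding $\min\{L,n\}$. Otherwise let $B=1$. Divide the groups into $\lceil n/B\rceil$ batches of size $B$, padding the last with empty groups. Let $H$ be a $B\times B$ Hadamard matrix, so its entries are $\pm1$ and $H^\top H=B\,\mathrm{Id}$.

For a batch $G_1,\dots,G_B$, let $U$ be the union of its dyadic cubes, and define
$$
W_l=\sum_{k=1}^B H_{lk}\sum_{i\in G_k}\zeta_iw_i,\qquad l=1,\dots,B .
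$$
Then $|W_l|\le1$ and $m\int fW_l=\sum_kH_{lk}S_{G_k}$.

**Cells.** For each $l$ and each micro-cube in $U$, cut the slab belonging to the sweep's comb into two boxes. Their volume fractions are $(1\pm\overline W_l)/2$, where $\overline W_l$ is the mean of $W_l$ on that micro-cube. The unions of these boxes are two disjoint sets $A_l^+$ and $A_l^-$, which we assign to tree $l$. Query each of them
$$
q=\left\lceil \frac{256\,\ell\,\sigma^2M^2m^2\,(Bg/m)^{1-\theta}}{B\varepsilon^2}\right\rceil
$$
times, and let $\bar r_l^\pm$ be the mean rewards. An empty set is given reward zero. The estimates are
$$
\hat S_{G_k}=\frac{mM}{B}\sum_{l=1}^BH_{lk}\,(\bar r_l^+-\bar r_l^-).
$$

### 3.2 Selecting and expanding groups

> **Algorithm 1: SCO**
>
> **Input:** budget $N$, number of trees $L$, accuracy $\varepsilon$.
>
> **For** each layer at a level $j<J$:
>
> 1. Make $\{1,\dots,m\}$ the only active group.
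> 2. Repeat $jd$ times:
>    - Run $\ell$ sweeps on the active groups, with independent uniform signs.
>    - Keep $G$ if $|\hat S_G|\ge3\varepsilon/4$ in at least $\ell/4$ of these sweeps.
>    - Make the first and second halves of the kept groups the new active groups.
> 3. Run one sweep on the active groups, now singletons, with all signs $+1$. Set $\hat c_i=\hat S_{\{i\}}$ for active $i$, and $\hat c_i=0$ otherwise.
>
> Let $\hat f$ be the sum over layers of $\kappa\sum_i\hat c_iw_i$.
>
> **Return** $\hat A=\{x:\hat f(x)\ge\operatorname{ess\,sup}\hat f-\varepsilon\}$.

A sweep with no active groups is skipped. If the budget runs out, SCO returns $\mathcal X$. The *fixed variant* makes all singletons active and runs only step 3, so its cells are determined in advance.

**Remark 1 (The trees).** The cells assigned to one tree are pairwise disjoint. They can be grown online as a $K$-ary partition tree by splitting each new cell off a remainder leaf. An unused comb supplies any further siblings. Each cell is a union of polynomially many boxes. For $L=1$, a cell depends only on its group, comb and signs, so the whole tree can be drawn at random before the first query.

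**Remark 2 (Comparison to GPOO).** GPOO examines a fine scale through small cells, one location at a time. SCO uses large cells with fine structure to examine many locations in one query.

## 4 Theoretical Analysis for Aggregated Regret

We first bound the accuracy and cost of SCO, then introduce the tools for the lower bounds. All proofs are in Appendix A.

Consider SCO without its budget limit, with all signs drawn in advance. Define $\xi=\xi_1\cap\xi_2$ as follows.

- On $\xi_1$, every estimate in every sweep satisfies $|\hat S_G-S_G|\le\varepsilon/4$.
- On $\xi_2$, every non-singleton group $G$ obtainable by halving has two properties, with respect to the $\ell$ sign vectors used at its depth. If $\max_{i\in G}|c_i|\ge\varepsilon$, then $|S_G|\ge\varepsilon$ for at least $\ell/4$ of them. If $\sum_{i\in G}c_i^2\le\varepsilon^2/64$, then $|S_G|\ge\varepsilon/2$ for fewer than $\ell/4$ of them.

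For the fixed variant, take $\xi=\xi_1$.

**Lemma 1.** For every $f\in\mathcal F$, $\mathbb P(\xi)\ge1-1/N$.

**Lemma 2.** On $\xi$, both variants have $R_N\lesssim\varepsilon\log N$. In SCO, the number of active groups always satisfies $n\lesssim\min\{m,\;m^{-2\nu/d}\varepsilon^{-2}\}$.

**Lemma 3.** A sweep on $n$ groups makes $\tilde O\big(n+(n/B)^\theta m^2\varepsilon^{-2}\big)$ queries.

The lower bounds compare $f$ with the zero function. For a given transcript, put
$$
\mathcal I(f)=\sum_{t=1}^N\frac{\big(\int_{A_t}f\big)^2}{\sigma^2|A_t|^{1-\theta}} .
$$

**Lemma 4.** Let $\pi$ be a distribution on functions $f\in\mathcal F$ with $\max f\ge\varepsilon$. Suppose that every transcript of an agent satisfies
$$
\pi\{f:\mathcal I(f)\le1,\ f(\hat x)\le\varepsilon/2\}\ge p .
$$
Then $\sup_{f\in\mathcal F}\mathbb ER_N\ge p^2\varepsilon/(2e)$.

Now divide $\mathcal X$ into $m=k^d$ equal cubes $Q_i$. Fix a smooth function $0\le\phi\le1$ with maximum one, supported inside the unit cube, and let $\phi_i$ be its rescaled copy in $Q_i$. Define
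$$
f_v=\sum_iv_i\phi_i,\qquad a(A)=\Big(\int_A\phi_i\Big)_{i\le m},\qquad b(A)=\frac{a(A)}{|A|^{(1-\theta)/2}} .
$$
Disjoint supports give $\|f_v\|_{H^u}\lesssim k^{u-d/2}\|v\|_2$ for $u=0$ and $u=\lceil s\rceil$. By interpolation,
$$
\|f_v\|_{H^s}\le C_0m^{\nu/d}\|v\|_2. \tag{1}
$$
The entries of $a(A)$ lie in $[0,\min\{|A|,1/m\}]$ and sum to at most $|A|$. Hence
$$
\|a(A)\|_2^2\le|A|\min\{|A|,1/m\}. \tag{2}
$$

The next lemma expresses the limitation of trees: all their measurements lie close to one subspace of small dimension, whatever the shapes of the cells.

**Lemma 5.** Let $0\le\theta\le1$ and $D>0$. For any union $\mathcal A$ of $L$ laminar families, there is a subspace $V\subset\mathbb R^m$ of dimension at most $D$ such that
$$
\operatorname{dist}(b(A),V)^2\le\frac1m\Big(\frac{4L}D\Big)^\theta\qquad\text{for all }A\in\mathcal A .
$$

For fixed trees, we can choose hard functions with coefficients orthogonal to $V$. For adaptive trees, $V$ is known only after the run. We then hide a peak in a Gaussian background and use the following identity.

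**Lemma 6.** Let $\gamma\sim\mathcal N(0,\mathrm{Id}_m)$ and $\alpha,\tau>0$. Let $P_0$ and $P_i$ be the laws of the transcript when $f=\alpha f_\gamma$ and $f=\alpha f_{\gamma+\tau e_i}$, respectively. With $\Lambda=(\alpha/\sigma)^2\sum_tb(A_t)b(A_t)^\top$,
$$
\sum_{i=1}^m\mathrm{KL}(P_0\|P_i)=\frac{\tau^2}2\,\mathbb E_{P_0}\operatorname{tr}\big(\Lambda(\mathrm{Id}+\Lambda)^{-1}\big).
$$

These lemmas give our main result.

**Theorem 1.** The following hold uniformly over $1\le L\le N$.

(a) If $-1\le\theta\le0$, then $\mathcal R^{\rm fix}(N,L)\approx\mathcal R^{\rm ada}(N,L)\approx N^{-\frac{\nu}{2\nu+(2+\theta)d}}$.

(b) If $0<\theta\le1$, then
$$
\begin{aligned}
\mathcal R^{\rm fix}(N,L)&\approx N^{-\frac\nu{2\nu+2d}}+(L^\theta N)^{-\frac{\nu}{2\nu+(2+\theta)d}},\\
\mathcal R^{\rm ada}(N,L)&\approx N^{-\frac\nu{2\nu+2d}}+(L^\theta N)^{-\frac{s}{2s+(2+\theta)d}}.
\end{aligned}
$$

In (b), the first term is the rate with unrestricted cells, and the second is the price of the trees. In that term, randomising the trees is worth exactly $s-\nu=d/2$ additional derivatives.

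**Corollary 1 (One tree).** For $0<\theta\le1$, one adaptive tree has a strictly better exponent than every fixed tree. It attains the unrestricted exponent if and only if $\theta\nu\le d$. In particular, for integral feedback,
$$
\mathcal R^{\rm fix}(N,1)\approx N^{-\frac\nu{2\nu+3d}},\qquad
\mathcal R^{\rm ada}(N,1)\approx
\begin{cases}N^{-\frac\nu{2\nu+2d}},&\nu\le d,\\[2pt] N^{-\frac{2\nu+d}{4\nu+8d}},&\nu>d.\end{cases}
$$

The ordinary dyadic tree attains $\mathcal R^{\rm fix}(N,1)$ up to logarithmic factors (Appendix B). Our last result shows that randomisation must be combined with irregular cells to improve on it.

**Theorem 2.** Let $\theta\in[-1,1]$, and suppose an agent queries the nodes of one finite $K$-ary partition tree, which it builds adaptively and at random.

(a) If every cell at depth $h$ contains a ball of radius $c_0K^{-h/d}$, then
$$
\sup_{f\in\mathcal F}\mathbb ER_N\gtrsim N^{-\frac\nu{2\nu+(2+\theta)d}},
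$$
with a constant that also depends on $c_0$ and $K$.

(b) If $d=2$ and every queried cell is convex, then
$$
\sup_{f\in\mathcal F}\mathbb ER_N\ge N^{-\frac\nu{2\nu+(2+\theta)d}-o(1)} .
$$

The decreasing-diameter and well-shaped-cell assumptions of GPOO, with constants independent of $N$, imply the hypothesis of (a). Indeed, a common bound on the diameters of $K^h$ cells covering $\mathcal X$ is at least of order $K^{-h/d}$.

## 5 Illustration

The table shows the exponents of $1/N$ given by Theorem 1 for integral feedback. They are calculated values; we report no simulations.

| $d$ | $\nu$ | Best fixed tree | Best adaptive tree | Unrestricted cells |
|---|---|---|---|---|
| 1 | 1/2 | 1/8 | 1/6 | 1/6 |
| 1 | 5/2 | 5/16 | 1/3 | 5/14 |
| 2 | 3/2 | 1/6 | 3/14 | 3/14 |
| 2 | 5/2 | 5/22 | 7/26 | 5/18 |

Reaching the last column with fixed trees takes $L\approx N^{d/(2\nu+2d)}$ of them. When $\nu\le d$, one random tree replaces all of these.

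## 6 Related Work

**Gaussian process bandits.** With point feedback, the minimax simple regret is $N^{-\nu/(2\nu+d)}$ up to logarithmic factors (Scarlett, Bogunovic and Cevher 2017; Vakili et al. 2021). Theorem 1(a) gives the same rate at $\theta=-1$, and its lower bound adapts the hidden-bump argument of the former paper.

**Aggregated feedback.** The closest work is Zhang, Tsuchida and Ong (2022). Their guarantee is Bayesian and concerns average feedback, so it is not directly comparable with ours. Zhang et al. (2024) give upper bounds for feedback through conditional expectations. Ma, Garnett and Schneider (2017) search for sparse signals using averages over rectangles. None of these papers optimises over all partition trees.

**Sensing and sketching.** SCO combines two established ideas. One is Hadamard weighing (Hotelling 1944; Harwit and Sloane 1979). The other is the search for large coordinates by random signs and halving (Charikar, Chen and Farach-Colton 2002; Cormode and Muthukrishnan 2005; Malloy and Nowak 2014). The unrestricted rate follows from weighing designs and lower-bound arguments like those of Arias-Castro, Candès and Davenport (2013). Davenport et al. (2016) study adaptive sensing from a prescribed collection of measurements. Our restriction is on how the queries relate to each other, while any single query is allowed.

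**Randomised approximation.** A gain of $d/2$ derivatives from randomisation is known for uniform approximation with exact, unrestricted linear measurements (Mathé 1991; Heinrich 1992). Gaussian priors are the standard tool for those lower bounds. Krieg (2026) bounds the gain from randomisation in optimisation with exact function values. In our setting the gain occurs at a fixed noise level and comes from the tree restriction. After the cells are ordered, Lemma 5 resembles the classical bound on the widths of the Wiener spiral.

## 7 Conclusion and future work

We determined the minimax cost of querying cells from partition trees. Under average feedback, the dyadic tree is optimal up to logarithmic factors. Under integral feedback, every fixed or well-shaped tree loses a polynomial factor. One random tree with irregular cells recovers the whole loss when $\nu\le d$, and only part of it when $\nu>d$.

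We have not determined the logarithmic factors, or the rate for trees of convex cells when $d\ge3$ and $\theta>0$. Our results concern the worst case over a Hilbert space ball. They do not settle the same questions for functions drawn from a Gaussian process.

# Supplementary Materials

## A Supplementary Theoretical Analysis

### Proof of Proposition 1

Let $\mathcal P_j$ be the space of functions that are polynomials of degree at most $\lceil s\rceil$ on each dyadic cube of side $2^{-j}$. Let $\Pi_j$ be the orthogonal projection onto it.

The Bramble–Hilbert lemma (Dupont and Scott 1980, including fractional orders) and the Sobolev embedding give, on each such cube $Q$, a polynomial $p$ of this degree with
$$
\|f-p\|_{L^2(Q)}+2^{-jd/2}\|f-p\|_{L^\infty(Q)}\lesssim2^{-js}|f|_{H^s(Q)} .
$$
For $f\in\mathcal F$, the squared seminorms sum to $O(1)$. By scaling, the $\Pi_j$ are uniformly bounded on $L^\infty$. Therefore
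$$
\|f-\Pi_jf\|_2\lesssim2^{-js},\qquad\|f-\Pi_jf\|_\infty\lesssim2^{-j\nu}. \tag{3}
$$

Choose an orthonormal basis of $\mathcal P_1\ominus\mathcal P_0$. Each basis function $\psi$ defines a layer at level $j$: rescale $\psi/\|\psi\|_\infty$ to each of the $m$ cubes. Together these layers span $\mathcal P_{j+1}\ominus\mathcal P_j$. An orthonormal basis of $\mathcal P_0$ gives further layers at level zero.

With $\kappa=\|\psi\|_\infty^2$ we have $\|w_i\|_2^2=1/(\kappa m)$, which gives the projection formula. The squared norm of the projection is $\kappa\|c\|_2^2/m$. This is $O(m^{-2s/d})$ by (3), or by $\|f\|_2\lesssim1$ at level zero. Hence $\|c\|_2^2\lesssim m^{-2\nu/d}$. The last claim is the second bound in (3). ∎

### Proof of Lemma 1

Condition on everything before a sweep and on its signs. On a micro-cube, $M(\mathbf 1_{A_l^+}-\mathbf 1_{A_l^-})$ and $W_l$ have the same integral. Each has $L^1$ norm at most the volume of the micro-cube. Subtracting a value of $f$ on each micro-cube and summing gives
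$$
\Big|M\Big(\int_{A_l^+}f-\int_{A_l^-}f\Big)-\int fW_l\Big|\le\frac\varepsilon{8N}.
$$
Since $H^\top H=B\,\mathrm{Id}$ and $m\le N$, each $\hat S_G$ has bias at most $\varepsilon/8$.

The cells have volume at most $Bg/m$, and $1-\theta\ge0$. So $\hat S_G$ is Gaussian with variance at most
$$
\frac{m^2M^2}{B^2}\cdot2B\cdot\frac{\sigma^2(Bg/m)^{1-\theta}}q\le\frac{\varepsilon^2}{128\ell}.
$$
It deviates from its mean by more than $\varepsilon/8$ with probability at most $2e^{-\ell}$. There are at most $MN$ estimates, so $\mathbb P(\xi_1^c)\le2MNe^{-\ell}$.

For $\xi_2$, suppose $|c_i|\ge\varepsilon$ for some $i\in G$. Given the other signs, at least one value of $\zeta_i$ makes $|S_G|\ge\varepsilon$. This event therefore has probability at least $1/2$. If instead $\sum_{i\in G}c_i^2\le\varepsilon^2/64$, Chebyshev's inequality gives $\mathbb P(|S_G|\ge\varepsilon/2)\le1/16$.

By Hoeffding's inequality, the requirement on $G$ fails with probability at most $\exp(-2\ell(3/16)^2)\le N^{-7}$. There are $O(N\log N)$ groups in all layers, and a union bound completes the proof. ∎

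### Proof of Lemma 2

On $\xi$, every active group containing a coefficient with $|c_i|\ge\varepsilon$ is kept. All such coefficients reach step 3, so $|\hat c_i-c_i|\le\varepsilon$ for every $i$. The same bound holds for the fixed variant by $\xi_1$.

The functions in a layer have disjoint supports, so Proposition 1 gives $\|\hat f-f\|_\infty\lesssim\varepsilon\log N$. The definition of $\hat A$ gives $R_N\le2\|\hat f-f\|_\infty+\varepsilon$.

Also on $\xi$, every kept group has $\sum_{i\in G}c_i^2>\varepsilon^2/64$. Groups at the same depth are disjoint, so
$$
n\le\max\{1,\;128\|c\|_2^2/\varepsilon^2\}\lesssim m^{-2\nu/d}\varepsilon^{-2},
$$
where we used $m\le\varepsilon^{-d/\nu}$. The bound $n\le m$ is immediate. ∎

### Proof of Lemma 3

A sweep makes at most $2B\lceil n/B\rceil q\le4nq$ queries. Since $g/m\le1/n$ and $1-\theta\ge0$, we have $(n/B)(Bg/m)^{1-\theta}\le(n/B)^\theta$. Substituting the definition of $q$ gives the claim. ∎

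### Proof of Lemma 4

Fix $f$, and let $E_f$ be the event that $\mathcal I(f)\le1$ and $f(\hat x)\le\varepsilon/2$. Let $\mathbb P_f$ be the law of the transcript under $f$. Put
$$
Z=\sum_t\frac{r_t\int_{A_t}f}{\sigma^2|A_t|^{1-\theta}} .
$$
The likelihood ratios of $\mathbb P_{f}$ and $\mathbb P_{-f}$ with respect to $\mathbb P_0$ are $\exp(\pm Z-\mathcal I(f)/2)$. By Cauchy–Schwarz,
$$
\mathbb P_f(E_f)\ge\mathbb P_f(E_f)\,\mathbb P_{-f}(E_f)\ge\big(\mathbb E_0[e^{-\mathcal I(f)/2}\mathbf 1_{E_f}]\big)^2\ge\mathbb P_0(E_f)^2/e .
$$
By Fubini's theorem, the $\pi$-average of $\mathbb P_0(E_f)$ is at least $p$. By Jensen's inequality, the $\pi$-average of $\mathbb P_f(E_f)$ is then at least $p^2/e$. On $E_f$ we have $\max f-f(\hat x)\ge\varepsilon/2$. ∎

### Proof of Lemma 5

If $D<L$, take $V=\{0\}$, since (2) gives $\|b(A)\|_2^2\le|A|^\theta/m\le1/m$. Otherwise put $r=\lfloor D/L\rfloor\ge D/(2L)$.

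First consider one finite laminar family. Add $\mathcal X$ and arrange the members as a tree under inclusion. The *own part* of a member is what remains after removing its children. List the own parts in depth-first order. They partition $\mathcal X$, and every member is a union of consecutive parts.

Within each part, order points by their first coordinate. In the resulting order, cut $\mathcal X$ into $r$ consecutive blocks $Y_1,\dots,Y_r$ of volume $1/r$. Up to a null set, every member $A$ is a disjoint union of whole blocks and a remainder $A'$ contained in at most two blocks. Thus
$$
|A'|\le\min\{|A|,2/r\}\le|A|^{1-\theta}(2/r)^\theta .
$$
Let $V_1$ be the span of $a(Y_1),\dots,a(Y_r)$. The map $a$ is additive, so (2) gives
$$
\operatorname{dist}(b(A),V_1)^2\le\frac{\|a(A')\|_2^2}{|A|^{1-\theta}}\le\frac{|A'|}{m|A|^{1-\theta}}\le\frac1m\Big(\frac{4L}D\Big)^\theta .
$$
For $L$ finite families, take the sum of their subspaces. Its dimension is at most $Lr\le D$.

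For infinite families, note that the orthogonal projections of rank at most $D$ form a compact set. Each $A\in\mathcal A$ imposes a closed condition on the projection, and any finitely many of these conditions can be met. Hence all of them can be met. ∎

### Proof of Lemma 6

Write $f=\alpha f_v$ and $\beta_t=\alpha b(A_t)/\sigma$. Dividing $r_t$ by its noise standard deviation gives $y_t=\beta_t^\top v+\eta_t$.

Each query depends only on the past and on randomness independent of $v$. So under the prior $\mathcal N(\mu,\mathrm{Id})$, the posterior after $t$ rounds is Gaussian, with covariance and mean
$$
\Sigma_t=\Big(\mathrm{Id}+\sum_{u\le t}\beta_u\beta_u^\top\Big)^{-1},\qquad\Sigma_t\Big(\mu+\sum_{u\le t}\beta_uy_u\Big).
$$
Given the same past, $y_t$ is therefore Gaussian under both $P_0$ and $P_i$, with variance $1+\beta_t^\top\Sigma_{t-1}\beta_t$. The two means differ by $\tau\beta_t^\top\Sigma_{t-1}e_i$. The conditional divergences, summed over $i$, equal
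$$
\frac{\tau^2}2\,\frac{\|\Sigma_{t-1}\beta_t\|_2^2}{1+\beta_t^\top\Sigma_{t-1}\beta_t}=\frac{\tau^2}2\big(\operatorname{tr}\Sigma_{t-1}-\operatorname{tr}\Sigma_t\big),
$$
by the Sherman–Morrison formula. Apply the chain rule, sum over $t$, and use $\mathrm{Id}-\Sigma_N=\Lambda(\mathrm{Id}+\Lambda)^{-1}$. ∎

### Proof of Theorem 1

**Upper bounds.** For $\theta\le0$, use the fixed variant, which has $n=m$ and $B=1$. By Lemma 3 it makes $\tilde O(\varepsilon^{-2-(2+\theta)d/\nu})$ queries, all on one tree.

For $\theta>0$ we have $n/B\le2\max\{1,n/L\}$ and $n\le m$. A sweep therefore costs
$$
\tilde O\big(m^2\varepsilon^{-2}+L^{-\theta}n^\theta m^2\varepsilon^{-2}\big).
$$
The fixed variant has $n=m\le\varepsilon^{-d/\nu}$, so its total cost is
$$
\tilde O\big(\varepsilon^{-2-2d/\nu}+L^{-\theta}\varepsilon^{-2-(2+\theta)d/\nu}\big).
$$

For SCO on $\xi$, Lemma 2 bounds $n^\theta m^2$ by a constant times
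$$
m^2\min\{m,\;m^{-2\nu/d}\varepsilon^{-2}\}^\theta .
$$
This function of $m$ increases up to $m=\varepsilon^{-d/s}$, where it equals $\varepsilon^{-(2+\theta)d/s}$. From there it is monotone up to $m=\varepsilon^{-d/\nu}$, where it equals $\varepsilon^{-2d/\nu}$. The total cost is thus
$$
\tilde O\big(\varepsilon^{-2-2d/\nu}+L^{-\theta}\varepsilon^{-2-(2+\theta)d/s}\big).
$$

In each case, let $\varepsilon$ be the claimed rate times a sufficiently large power of $\log N$. Then $\varepsilon\in[N^{-\nu/d},1)$, and the budget does not run out on $\xi$. Since $\mathcal F$ is bounded, Lemmas 1 and 2 give $\mathbb ER_N\lesssim\varepsilon\log N+1/N$.

**Lower bounds from a fixed subspace.** Let $m=k^d\ge8$. Suppose a deterministic subspace $V$ of dimension at most $m/32$ satisfies $\operatorname{dist}(b(A),V)^2\le\Delta$ for every cell the agent may query. Let $\Pi$ be the orthogonal projection onto $V$. Since $\sum_i\|\Pi e_i\|_2^2\le m/32$, at least $m/2$ indices satisfy $\|\Pi e_i\|_2\le1/4$.

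Draw $i$ uniformly from these indices, and put
$$
f=\alpha f_{e_i-\Pi e_i},\qquad\alpha=m^{-\nu/d}/C_0 .
$$
By (1), $f\in\mathcal F$. Its maximum is at least $3\alpha/4$, and it is at most $\alpha/4$ outside the interior of $Q_i$. For any transcript, $\hat x$ lies in that interior with probability at most $2/m$ over $i$. Moreover,
$$
\mathbb E_i\,\mathcal I(f)\le\frac2m\,\frac{\alpha^2}{\sigma^2}\sum_t\|(\mathrm{Id}-\Pi)b(A_t)\|_2^2\le\frac{2\alpha^2N\Delta}{m\sigma^2}.
$$
If $N\Delta\le c\,m^{1+2\nu/d}$ for a small constant $c$, this is at most $1/4$. Markov's inequality and Lemma 4, with $p=1/2$ and $\varepsilon=3\alpha/4$, then give regret $\gtrsim m^{-\nu/d}$.

We apply this three times, each with the smallest admissible $m$.

- For $\theta\le0$, (2) gives $\|b(A)\|_2^2\le|A|^\theta\min\{|A|,1/m\}\le m^{-1-\theta}$. Taking $V=\{0\}$ proves the lower bound in (a) for every agent.
- For $\theta>0$, take $V=\{0\}$ and $\Delta=1/m$. This gives $N^{-\nu/(2\nu+2d)}$ for every agent.
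- For $\theta>0$ and $L$ fixed trees, Lemma 5 with $D=m/32$ gives $\Delta\lesssim L^\theta m^{-1-\theta}$. This gives the second term of $\mathcal R^{\rm fix}$.

**Lower bound for adaptive trees.** Let $\theta>0$. Apply Lemma 6 with
$$
\alpha=\frac{m^{-s/d}}{2C_0},\qquad\tau=6\sqrt{\log m},
$$
and put $D=m/(16\tau^2)$. For each transcript, apply Lemma 5 to the cells actually queried, obtaining a subspace $V$.

The matrix $\Lambda(\mathrm{Id}+\Lambda)^{-1}$ is at most $\mathrm{Id}$ and at most $\Lambda$ in the positive semidefinite order. Compute its trace in an orthonormal basis adapted to $V$, using the first bound on $V$ and the second on $V^\perp$:
$$
\operatorname{tr}\big(\Lambda(\mathrm{Id}+\Lambda)^{-1}\big)\le D+\frac{\alpha^2N}{\sigma^2m}\Big(\frac{4L}D\Big)^\theta .
$$
The right-hand side does not depend on the transcript. Hence
$$
\frac1m\sum_i\mathrm{KL}(P_0\|P_i)\le\frac1{32}+\frac{C\,L^\theta N\log^2m}{m^{2+\theta+2s/d}} .
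$$
Since $L\le N$, we can choose $m=k^d$ with $m^{2+\theta+2s/d}\asymp L^\theta N\log^2N$ so that this is at most $1/16$. Take the cubes $Q_i$ to be disjoint. Pinsker's and Jensen's inequalities give
$$
\frac1m\sum_iP_i(\hat x\in Q_i)\le\frac1m+\sqrt{\frac1{32}}\le\frac14 .
$$

Now draw $i$ uniformly, and let $v=\gamma+\tau e_i$ and $f=\alpha f_v$. With probability at least $3/4$, both $\|v\|_2\le2\sqrt m$ and $\|\gamma\|_\infty\le2\sqrt{\log m}$ hold. With probability at least $1/2$, they hold together with $\hat x\notin Q_i$. On that event, $f\in\mathcal F$ by (1), and
$$
\max f-f(\hat x)\ge\alpha\big(\tau-4\sqrt{\log m}\big)\ge\alpha .
$$
Therefore
$$
\sup_{f\in\mathcal F}\mathbb ER_N\ge\alpha/2\gtrsim(L^\theta N\log^2N)^{-\frac s{2s+(2+\theta)d}} .\qquad∎
$$

### Proof of Corollary 1

Set $L=1$ in Theorem 1(b). Both exponents in $\mathcal R^{\rm ada}$ exceed $\nu/(2\nu+(2+\theta)d)$, because $\theta>0$ and $s>\nu$. The first term of $\mathcal R^{\rm ada}$ dominates exactly when $2/\nu\ge(2+\theta)/s$, which is equivalent to $\theta\nu\le d$. For $L=N$ the first term always dominates, so it is the unrestricted rate. ∎

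### Proof of Theorem 2

Both parts use Lemma 4 and the inequality
$$
\min\{x,y\}^2\le x^{1-\theta}y^{1+\theta}\qquad(x,y>0). \tag{4}
$$

**(a)** For a depth $h_*$ to be chosen, put $\rho=c_0K^{-h_*/d}/2$. Fix a smooth function $\psi$ supported in the unit ball, with $\psi(0)=1$ and $\int\psi=0$. Draw $z$ uniformly from $\mathcal X$, and let
$$
f_z(x)=\varepsilon\,\psi((x-z)/\rho),\qquad\varepsilon=c\rho^\nu .
$$
For a small constant $c$, $f_z\in\mathcal F$.

Fix a transcript and its tree. Let $\mathcal C$ consist of the nodes at depth $h_*$ and the leaves at smaller depths. These cells partition $\mathcal X$, and $\sum_{\mathcal C}K^{-\text{depth}}=1$. In each cell of $\mathcal C$, take the ball given by the hypothesis and halve its radius. The union $Z$ of these smaller balls has volume $p_0>0$, depending only on $c_0$ and $d$.

If $z\in Z$, the support of $f_z$ lies in one cell of $\mathcal C$. Consider a queried node $A$. If $A$ is a union of cells of $\mathcal C$, then $\int_Af_z=0$ for all $z\in Z$. Otherwise $A$ lies in a single cell at depth $h_*$. In that case the integral is nonzero for $z\in Z$ only on one ball of radius $\rho$.

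Since $|\int_Af_z|\lesssim\varepsilon\min\{|A|,\rho^d\}$, inequality (4) gives
$$
\mathbb E_z\big[\mathcal I(f_z)\mathbf 1_{z\in Z}\big]\lesssim N\varepsilon^2\rho^{d}\rho^{(1+\theta)d}\lesssim N\rho^{2\nu+(2+\theta)d}.
$$
Choose the smallest $h_*$ for which this bound, including its constant, is at most $p_0/4$. Also, $f_z(\hat x)\ne0$ with probability $O(\rho^d)\le p_0/4$. By Markov's inequality, Lemma 4 applies with $p=p_0/2$ and gives the claim.

**(b)** Fix a small $\beta>0$. For a small wavelength $\lambda$, put $\rho=\lambda^{1-\beta}$. Let $\Phi$ be smooth and supported in the unit disc, with $\Phi(0)=1$. Draw $z$ uniformly from $\mathcal X$ and, independently, $\omega$ uniformly from the unit circle. Define
$$
F(x)=\varepsilon\lambda\,\Phi\Big(\frac{x-z}\rho\Big)\sin\Big(\frac{\omega\cdot(x-z)}\lambda\Big)\,\omega,\qquad f=\operatorname{div}F .
$$
Then $f(z)=\varepsilon$. Derivatives of $f$ of order $u$ are $O(\varepsilon\lambda^{-u})$, so interpolation gives $\|f\|_{H^s}\lesssim\varepsilon\rho\lambda^{-s}$. Thus $f\in\mathcal F$ for $\varepsilon=c\lambda^{\nu+\beta}$.

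Fix a transcript. Let $O$ and $O'$ be the open discs about $z$ of radii $\rho$ and $1000\rho$. For a convex cell $A$, let $k_A$ be the total turning of $\partial A$ inside $O'$, including corners. The whole boundary turns by $2\pi$, so
$$
\mathbb E_zk_A^2\le2\pi\,\mathbb E_zk_A\lesssim\rho^2. \tag{5}
$$

Call $A$ *flat* if $k_A\le10^{-4}$. For a flat cell, consider the components of $\partial A\cap O'$ that meet $O$. Each is an arc with both ends on $\partial O'$ and length at least $1998\rho$. By convexity, their total length is at most the perimeter of $O'$, so there are at most three. For each arc, choose a supporting line of $A$ at one of its points in $O$. The arc is a graph over this line with slope at most $2k_A$, and stays within distance $\rho$ of it.

*These lines are nearly parallel.* Suppose two of them, belonging to queried flat cells $A$ and $A'$, meet at an angle greater than $1/10$. Both lines meet $O$, so they intersect within $21\rho$ of $z$. The ends of each arc then lie on opposite sides of the other line, at distance more than $90\rho$ from it.

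A convex cell lies on one side of its supporting line, so neither of $A$ and $A'$ contains the other. Moreover, the chords of the two arcs cross transversally at a point interior to both. These chords lie in the closures of $A$ and $A'$, so no line separates the two cells. The cells are therefore not disjoint either, which contradicts laminarity.

Let $\Gamma$ be the event that $|\omega\cdot e|\ge2/5$ for the unit direction $e$ of every chosen line. It suffices that $|\omega\cdot e|\ge1/2$ for one of them, so $\mathbb P(\Gamma\mid z)\ge2/3$.

*On $\Gamma$, every integral is small.* For flat $A$, the divergence theorem writes $\int_Af$ as the flux of $F$ through at most three arcs. We have $|F|\lesssim\varepsilon\lambda$ and $|\nabla F|\lesssim\varepsilon$. Near $O$, each arc is within $O(k_A\rho)$ of its line and has slope $O(k_A)$. Replacing the arc by the line therefore changes the flux by $O(\varepsilon\rho^2k_A)$.

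On $\Gamma$, the sine has frequency at least $2/(5\lambda)$ along the line. Integrating by parts $u=\lceil1/\beta\rceil$ times bounds the flux through the line by $O_\beta(\varepsilon\lambda\rho(\lambda/\rho)^u)=O_\beta(\varepsilon\rho^3)$. Hence, on $\Gamma$,
$$
\Big|\int_Af\Big|\lesssim_\beta\varepsilon\rho^2(k_A+\rho).
$$
This bound also holds for cells that are not flat, because $\|f\|_1\lesssim\varepsilon\rho^2$.

By (5), $\mathbb E[(\int_Af)^2\mathbf 1_\Gamma]\lesssim_\beta\varepsilon^2\rho^6$. By Cauchy–Schwarz, we also have $\mathbb E(\int_Af)^2\le|A|\int_A\mathbb Ef^2\lesssim\varepsilon^2\rho^2|A|^2$. Combining these two bounds with (4) gives
$$
\mathbb E[\mathcal I(f)\mathbf 1_\Gamma]\lesssim_\beta N\varepsilon^2\rho^{4+2\theta}.
$$
Choose $\lambda$ so that this bound, including its constant, equals $1/6$. Also, $f(\hat x)\ne0$ with probability $O(\rho^2)\le1/6$. Lemma 4 with $p=1/3$ gives
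$$
\sup_{f\in\mathcal F}\mathbb ER_N\gtrsim_\beta N^{-\frac{\nu+\beta}{2\nu+2\beta+(4+2\theta)(1-\beta)}} .
$$
Since $\beta$ can be arbitrarily small, the claim follows. ∎

## B The dyadic tree

We show that dyadic cubes attain the rate $N^{-\nu/(2\nu+(2+\theta)d)}$ up to logarithmic factors.

Query each of the $m=2^{jd}\le N$ cubes at level $j$ exactly $\lfloor N/m\rfloor$ times. With probability at least $1-1/N$, all their averages are estimated to within
$$
\delta\lesssim\sqrt{m^{2+\theta}\log N/N}.
$$

Fix an integer $j_0$ with $2^{j_0}>\lceil s\rceil$. On each cube at level $j-j_0$, choose a polynomial of degree at most $\lceil s\rceil$ that minimises the largest discrepancy from the $2^{j_0d}$ estimated averages.

A polynomial of this degree whose averages all vanish is zero. Indeed, its moving average has the same leading terms and vanishes on a grid with more than $\lceil s\rceil$ points per side. The largest absolute average is therefore a norm on these polynomials. By scaling, it is equivalent to the supremum norm with constants independent of $j$.

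Comparing the fitted polynomial with $\Pi_{j-j_0}f$ and using (3), the uniform error is $O(m^{-\nu/d}+\delta)$. Take $m\asymp N^{d/(2\nu+(2+\theta)d)}$ and recommend a cell as in Algorithm 1, with $\varepsilon=m^{-\nu/d}$. ∎
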